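# Entropy Rate Estimation for Partially Observed Markov Chains with Continuous Distributions

Claude

*Autonomous unpublished manuscript*

***Abstract*—A recorded time series is often only part of the state of a Markov chain, and then it need not be Markov of any order. We study the estimation of its entropy rate from $N$ observations. The chain is stationary, its observed part lies in $[0,1]^d$, and its hidden part lies in an arbitrary unknown standard Borel space. The transition density is bounded above and away from zero, and is $s$-Hölder in the observed variables, with known constants. No smoothness in the hidden variables is assumed. We show that the hidden part does not change the minimax exponent. If $s>d/2$, the minimax mean square error is of order $1/N$, and our estimator is asymptotically equivalent to the normalized negative log-likelihood under the true law. If $s\le d/2$, the minimax mean square error is $N^{-4s/(2s+d)+o(1)}$. For hidden Markov models, both statements hold with $d/2$ in place of $d$, as for independent samples. The estimator uses exhaustive search and is not computationally efficient.**

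## I. Introduction

The entropy rate of a stationary process is the smallest average logarithmic loss with which its next value can be predicted from its past. Estimating it shows how predictable a system is. Many systems are well described by Markov chains, but their full state is rarely measured. The measurements are then a function of a Markov chain and generally have infinite memory. The study of their entropy rate goes back to Blackwell [1].

For fully observed chains with finitely many states, estimation is analyzed in [2], [3]. For finite alphabets with infinite memory, [4] proves asymptotic normality of empirical entropies when the memory decays at a sufficiently fast exponential rate. Prediction and compression of hidden Markov models are studied in [5], [6], with bounds that grow with the number of hidden states. Kernel methods for learning models with continuous hidden states appear in [7].

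Less is known about entropy rates for continuous distributions. For independent and identically distributed (i.i.d.) samples from an $s$-Hölder density on $[0,1]^d$ that is bounded away from zero, the minimax mean square error of entropy estimation is of order $N^{-1}+N^{-8s/(4s+d)}$; see [8]–[10] and the discussion in [11]. The marginal entropy of a mixing series is considered in [12]. The closest work is that of Zhao and Lai [13], who treat a fully observed chain with a Lipschitz transition density bounded away from zero. Their Bin-KL estimator combines binning with the Kozachenko–Leonenko estimator. Its mean square error is $O(N^{-2/(d+2)}\ln^2N)$ for $d\le2$ and $O(N^{-1/d})$ for $d>2$.

Neither of the two usual approaches handles partial observation optimally. One can treat the data as a Markov chain of order $k$. The truncation error decays exponentially in $k$, but the dimension becomes $(k+1)d$, so balancing the available bounds gives only $\exp(-c\sqrt{\ln N})$. One can also use the length of a universal code. Its bias is the redundancy per sample, whose minimax order is $N^{-2s/(2s+d)}$ already for i.i.d. data [14].

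In this paper, we show that partial observation costs nothing in the exponent. For stationary chains observed in a cube, with transition density bounded above and away from zero and Hölder in the observed variables, the minimax exponent is that of a fully observed $d$-dimensional chain. For hidden Markov models, it is that of i.i.d. samples. Above a sharp smoothness threshold, the rate is exactly parametric and the estimator is asymptotically normal. The hidden state may be infinite dimensional, and we impose no rank or identifiability condition. To our knowledge, the minimax exponent for this problem was not previously known.

The main step is an approximation theorem for the density of $O(\ln N)$ consecutive observations. Each relevant multiresolution component of this density lies extremely close to one member of a small collection of linear spaces, whose dimensions are nearly unaffected by the length of the memory. We then estimate the entropy without identifying the correct space.

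Several tools are borrowed. Binning the state is the starting point of [13]. Multilinear correction of a pilot estimate follows [8]–[10], and our index sets are sparse grids [15]. Splitting an operator into a low rank part and a small remainder is familiar from weak regularity lemmas [16]. Approximation by collections of subspaces was studied in [17], and minimax combinations of medians of means in [18].

## II. Preliminaries

Let $S=[0,1]^d$, and let $(\mathcal Z,\nu)$ be a standard Borel probability space. Let $X_t=(Y_t,Z_t)$, $t\in\mathbb Z$, be a stationary Markov chain on $S\times\mathcal Z$. Its transition density $p(x,x')$ and stationary density $\pi$ are taken with respect to $dy\otimes\nu$. We observe only $Y_1^N=(Y_1,\ldots,Y_N)$. None of $\mathcal Z$, $\nu$ and $p$ is known.

Write $f^{(k)}$ for the density of $Y_1^k$, and $h$ for differential entropy. The quantity to be estimated is
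$$\bar h=\lim_{k\to\infty}\frac1k h(Y_1^k).\tag{1}$$
We compare our estimator with the statistic
$$h_N^*=-\frac1N\ln f^{(N)}(Y_1^N),\tag{2}$$
which requires knowledge of the true law.

For two densities, let $D(f\|u)=\int f\ln(f/u)$ and $H^2(f,u)=\int(\sqrt f-\sqrt u)^2$.

For $s>0$, put $q=\lceil s\rceil-1$. A function is $(s,L)$-Hölder if its partial derivatives of orders $1,\ldots,q$ are bounded by $L$, and those of order $q$ are Hölder with exponent $s-q$ and constant $L$.

## III. Proposed Method

This section gives the form of the estimator. Its design parameters are specified in Section IV and the appendices.

### A. Reduction to a Divergence

Let $k=\lceil C_0\ln N\rceil$. From the first $\lfloor N/\ln N\rfloor$ observations, extract $2n$ blocks of length $k$, each followed by a gap of length $k$. Take $n$ as large as possible, so that $n\asymp N/\ln^2N$.

For $l\in\{k-1,k\}$, the first $n$ blocks give a pilot density $\tilde f^{(l)}$. The other $n$ blocks give an estimate $\hat D_l$ of $D(f^{(l)}\|\tilde f^{(l)})$. With $\mathcal I=\{\lfloor N/\ln N\rfloor+k,\ldots,N\}$, define
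$$\hat h=\frac1{|\mathcal I|}\sum_{t\in\mathcal I}\ln\frac{\tilde f^{(k-1)}(Y_{t-k+1}^{t-1})}{\tilde f^{(k)}(Y_{t-k+1}^{t})}-\hat D_k+\hat D_{k-1},\tag{3}$$
clipped to $[-\ln f_U,-\ln f_L]$, where $f_L$ and $f_U$ are the assumed bounds on $p$.

It remains to construct $\hat D_k$, since length $k-1$ is treated in the same way. We drop the superscripts.

### B. Expansion over Bins

Let $\Lambda=\ln\ln n$ and $\tau=1/\lceil n^{1/\Lambda}\rceil$. Divide $S$ into cubes of side $\tau$, called bins. Let $P_0$ be the orthogonal projection of $L^2(S)$ onto functions that are constant on each bin. For $j\ge1$, let $P_j$ project onto functions that are polynomials of degree at most $2q$ on each grid cube of side $\tau^j$.

Put $\Delta_0=P_0$ and $\Delta_j=P_j-P_{j-1}$. For $\mathbf j\in\{0,1,\ldots\}^k$, let $P_{\mathbf j}=\bigotimes_tP_{j_t}$ and $\Delta_{\mathbf j}=\bigotimes_t\Delta_{j_t}$. With $f_0=P_{\mathbf 0}f$ and $\tilde f_0=P_{\mathbf 0}\tilde f$, write
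$$f=f_0(1+g),\qquad \tilde f=\tilde f_0(1+\tilde g),\qquad \delta=g-\tilde g,\qquad d\mu=\tilde f_0\,dy.\tag{4}$$

The operators $\Delta_{\mathbf j}$ commute with multiplication by functions that are constant on products of bins. They are therefore mutually orthogonal projections in $L^2(\mu)$ as well. Thus $\delta=\sum_{\mathbf j\ne\mathbf 0}\delta_{\mathbf j}$, where $\delta_{\mathbf j}=\Delta_{\mathbf j}\delta$.

A Taylor expansion of the divergence produces the terms
$$\Theta(\mathbf j_1,\ldots,\mathbf j_m)=\int c_m\prod_{i=1}^m\delta_{\mathbf j_i}\,d\mu,\qquad c_m=\frac{(-1)^m(1+\tilde g)^{1-m}}{m(m-1)},\quad m\ge2.\tag{5}$$
We let $\hat D_k$ be the sum of estimates of (5) over a finite set $\mathcal J$ of lists $(\mathbf j_1,\ldots,\mathbf j_m)$.

### C. Estimation of One Term

Suppose first that we are given subspaces $V_i$ of the range of $\Delta_{\mathbf j_i}$, for $i=1,\ldots,m$. Let $\Pi_i$ be the orthogonal projection onto $V_i$ in $L^2(\mu)$. Denote its kernel by $\Pi_i(y,y')$, and put $\kappa_i(y)=\Pi_i(y,y)$.

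Divide the $n$ blocks into $R$ groups, each consisting of $m$ batches of $n'=\lfloor n/(mR)\rfloor$ blocks. In each group, compute
$$\hat\delta_i(y)=\frac1{n'}\sum_{W\in\text{batch }i}\Pi_i(y,W)-\Pi_i(1+\tilde g)(y)$$
and then
$$\int_\Omega c_m\prod_{i=1}^m\hat\delta_i\,d\mu,\qquad \Omega=\{y:\kappa_i(y)\le n^\gamma\dim V_i\text{ for all }i\}.\tag{6}$$
Take the median of (6) over the groups.

This is accurate if each $V_i$ nearly contains $\delta_{\mathbf j_i}$. Such spaces are unknown, but we will construct a finite set $\mathcal C$ of candidates $\theta=(V_1^\theta,\ldots,V_m^\theta)$, at least one of which is suitable. Let $\hat\Theta(\theta,\theta')$ be the median obtained with $V_i=V_i^\theta+V_i^{\theta'}$. Our estimate of (5) is
$$\hat\Theta=\min_{\theta\in\mathcal C}\max_{\theta'\in\mathcal C}\hat\Theta(\theta,\theta').\tag{7}$$
A suitable candidate remains suitable when another one is added to it. Hence a whole row and a whole column of the array in (7) are accurate, which forces $\hat\Theta$ to be accurate.

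## IV. Convergence Analysis

**Assumption 1.** *For known constants $0<f_L<1<f_U$ and $s,L>0$:*

*(a) $f_L\le p(x,x')\le f_U$ for all $x,x'$;*

*(b) for every $z,z'$, the function $(y,y')\mapsto p((y,z),(y',z'))$ is $(s,L)$-Hölder.*

For $s=1$ and no hidden variable, these are the conditions on the transition density in [13]. Unlike [13], we take the support to be a cube and the chain to be stationary. Part (a) implies uniform ergodicity. Part (b) concerns only the observed variables, so the dependence on $z,z'$ need only be measurable.

Let $\mathcal P_{2d}$ be the class of all chains satisfying Assumption 1, over all $(\mathcal Z,\nu)$. Let $\mathcal P_d$ be the subclass in which $p((y,z),x')$ does not depend on $y$. We call its members hidden Markov models. For $d_*\in\{d,2d\}$, put
$$\sigma=\frac s{d_*},\qquad \gamma=\frac{4\sigma}{4\sigma+1}=\frac{4s}{4s+d_*}.\tag{8}$$
Constants $c,C$ and terms $o(1)$ depend only on $d,s,L,f_L,f_U$ and on fixed design constants.

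**Theorem 1.** *Let $d_*\in\{d,2d\}$. With design parameters depending only on $N,d,d_*$ and the constants in Assumption 1, the estimator (3) satisfies*
$$\sup_{\mathcal P_{d_*}}\mathbb E[(\hat h-h_N^*)^2]\le N^{-2\gamma+o(1)}+\frac C{N\ln N},\tag{9}$$
*and*
$$\sup_{\mathcal P_{d_*}}\mathbb E[(\hat h-\bar h)^2]\le\begin{cases}C/N&\text{if }s>d_*/4,\\[2pt] N^{-\frac{8s}{4s+d_*}+o(1)}&\text{if }s\le d_*/4.\end{cases}\tag{10}$$
*If $s>d_*/4$, then for every chain in $\mathcal P_{d_*}$, $\sqrt N(\hat h-\bar h)$ converges in distribution to a centered normal law with variance $v=\lim_NN\operatorname{Var}(h_N^*)\ge0$.*

**Theorem 2.** *For $d_*\in\{d,2d\}$, every estimator $\hat h$ satisfies*
$$\sup_{\mathcal P_{d_*}}\mathbb E[(\hat h-\bar h)^2]\ge c\left(N^{-1}+N^{-\frac{8s}{4s+d_*}}\right).\tag{11}$$
*This remains true when $\mathcal Z$ is known to be a single point.*

Theorem 2 adapts the classical argument of [8], and the main contribution is Theorem 1. Together they give the exact order of the minimax risk for $s>d_*/4$, and its exponent for every $s>0$.

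We now state the main steps. Let $k\le C\ln n$, and let $\mathcal F_k$ consist of all densities
$$f(y_1^k)=\int p_1(x_1)\prod_{t=2}^kp_t(x_{t-1},x_t)\,d\nu^k(z_1^k).\tag{12}$$
Here each $p_t$ is a transition density satisfying the conditions that define $\mathcal P_{d_*}$, and $p_1$ does not depend on its first argument. Since $\pi$ is a mixture of the densities $p(x,\cdot)$, we have $f^{(k)}\in\mathcal F_k$. Every $f\in\mathcal F_k$ lies between $f_L^k=n^{-O(1)}$ and $f_U^k=n^{O(1)}$.

We write $a\preceq b$ if $a\le n^{o(1)}b$, uniformly over the densities and indices involved. Throughout, $n$ is sufficiently large. Define
$$\beta_0=1,\qquad\beta_1=\tau^{\min(s,1)},\qquad\beta_j=\tau^{s(j-1)}\ \ (j\ge2),\qquad K_{\mathbf j}=\prod_{t=1}^k\tau^{-d(j_t-1)_+}.$$

**Lemma 1.** *There is a constant $C_1\ge 1$ such that, for all $f\in\mathcal F_k$ and all $\mathbf j$,*
$$|\Delta_{\mathbf j}f|\le\alpha_{\mathbf j}f_0,\qquad\text{where}\quad\alpha_{\mathbf j}=\prod_{t:j_t\ge1}C_1\beta_{j_t}^{d/d_*}.$$

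Lemma 1 alone is not enough. Even the range of $P_{\mathbf 0}$ has dimension $\tau^{-dk}$, which exceeds every power of $n$ when $k\asymp\ln n$. The next lemma removes this factor.

**Lemma 2.** *Fix $M>0$. For every $\mathbf j$ with $\alpha_{\mathbf j}\ge1/n$, including $\mathbf j=\mathbf 0$, there is a finite collection $\mathcal L_{\mathbf j}$ of subspaces of the range of $\Delta_{\mathbf j}$ such that:*

*(a) $\ln|\mathcal L_{\mathbf j}|\preceq1$, and $\dim V\preceq K_{\mathbf j}$ for all $V\in\mathcal L_{\mathbf j}$;*

*(b) for every $f\in\mathcal F_k$, the function $\Delta_{\mathbf j}f$ is within $n^{-M}$, in supremum norm, of some $V\in\mathcal L_{\mathbf j}$.*

The reason is that a bounded kernel is the sum of an operator of rank $r$ and a remainder of norm $O(r^{-1/2})$. In a product of such kernels, long runs of remainders are negligible. The density therefore breaks into short segments joined through $r$ coordinates. Segments with low resolution have few parameters and can be enumerated. Only a few segments have high resolution, and these generate the linear space.

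**Proposition 1.** *From $2n$ i.i.d. samples of $f\in\mathcal F_k$, the method of Section III produces $\tilde f\in\mathcal F_k$ and $\hat D_k$ such that, with probability at least $1-n^{-3}$,*
$$H(f,\tilde f)\preceq n^{-\frac\sigma{2\sigma+1}},\qquad|\hat D_k-D(f\|\tilde f)|\preceq n^{-\gamma}.$$

All proofs are in the appendices.

## V. Examples

The examples here are applications of the theorems. We report no simulations.

First, consider a stationary chain on $[0,1]^{d+d'}$ with a Lipschitz transition density between $f_L$ and $f_U$, of which $d$ coordinates are recorded. Table I compares Theorem 1 with [13]. The exponent improves for every $d$, although any number of coordinates may now be missing.

| $d$ | Bin-KL [13], $d'=0$ | Theorem 1, any $d'$ | Lower bound |
|---|---|---|---|
| $1$ | $N^{-2/3}\ln^2N$ | $N^{-1}$ | $N^{-1}$ |
| $2$ | $N^{-1/2}\ln^2N$ | $N^{-1+o(1)}$ | $N^{-1}$ |
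| $\ge3$ | $N^{-1/d}$ | $N^{-4/(d+2)+o(1)}$ | $N^{-4/(d+2)}$ |

TABLE I. Mean square error for Lipschitz transition densities, up to constants.

Second, let $p((y,z),(y',z'))=Q(z,z')e(y'|z')$. Suppose both factors are bounded above and away from zero, and the emission densities $e(\cdot|z')$ are uniformly Lipschitz. Then $d_*=d$, so $\hat h$ is asymptotically normal at rate $\sqrt N$ for $d\le3$, however rough $Q$ is.

Third, split the observed coordinates as $Y_t=(Y_t',Y_t'')$. The transfer entropy [19] with unlimited history is
$$\bar T=\lim_{k\to\infty}I(Y_k'';Y_1',\ldots,Y_{k-1}'\mid Y_1'',\ldots,Y_{k-1}'').$$
The same upper bound holds for it, even when both series are driven by the hidden state.

**Corollary 1.** *There is a randomized estimator $\hat T$ with $\sup_{\mathcal P_{d_*}}\mathbb E[(\hat T-\bar T)^2]\le C/N+N^{-2\gamma+o(1)}$.*

## VI. Conclusion

Under Assumption 1, an arbitrary hidden component leaves the minimax exponent of entropy rate estimation unchanged. For $s>d_*/4$, the proposed estimator agrees to first order with the statistic (2), which uses the true law. We have not determined whether the factor $N^{o(1)}$ is necessary for $s\le d_*/4$, or whether these rates are attainable in polynomial time. Transition densities that vanish are also outside our analysis.

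## Appendix A: Proof of Lemma 1

Let $T=\{t:j_t\ge1\}$, and let $\Delta_T$ apply $\Delta_{j_t}$ in the variables $y_t$, $t\in T$, only. Fix the hidden path in (12). Write the integrand as $F_1F_2$, where $F_1$ collects the at most $2|T|$ factors that involve these variables. We claim that
$$|\Delta_TF_1|\le C^{|T|}\prod_{t\in T}\beta_{j_t}^{d/d_*}.\tag{13}$$

For a factor $p$, define approximations as follows. Put $p^{[-1]}=0$. On each product of bins, let $p^{[0]}$ be the value at the center. For $i\ge1$, let $p^{[i]}$ be the Taylor polynomial of degree $q$ on each product of cubes of side $\tau^i$. Then $|p-p^{[j-1]}|\le C\beta_j$ for all $j\ge0$.

Call a function *coarse at $t$* if, as a function of $y_t$, it is constant on bins when $j_t=1$, or piecewise polynomial of degree at most $q$ on cubes of side $\tau^{j_t-1}$ when $j_t\ge2$. Such a function, or a product of two of them, lies in the range of $P_{j_t-1}$. It is therefore annihilated by $\Delta_{j_t}$.

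Suppose $d_*=2d$. If the two variables of a factor have levels $j\le j'$, write
$$p=p^{[j-1]}+\left(p^{[j'-1]}-p^{[j-1]}\right)+\left(p-p^{[j'-1]}\right).$$
For $p_1$, give the missing variable level $0$. The three pieces have the following properties.

- The first is bounded by $C$ and is coarse at each of its variables in $T$.
- The second is bounded by $C\beta_j\le C\beta_j^{1/2}$ and is coarse at the variable of level $j'$.
- The third is bounded by $C\beta_{j'}\le C(\beta_j\beta_{j'})^{1/2}$.

Expand $F_1$ into at most $9^{|T|}$ products of pieces. A product survives $\Delta_T$ only if, for each $t\in T$, one of its pieces is not coarse at $t$. It is then bounded by $C^{|T|}\prod_{t\in T}\beta_{j_t}^{1/2}$. By scaling, each $\Delta_j$ has norm at most $C$ on $L^\infty$, so (13) follows.

If $d_*=d$, each factor involves one observed variable, and (13) follows from $\Delta_jp=\Delta_j(p-p^{[j-1]})$.

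Now $F_2\ge0$ does not involve the variables in $T$, and $F_1\ge f_L^{2|T|}$. For a suitable $C_1$, it follows that $|\Delta_T(F_1F_2)|$ is at most $\alpha_{\mathbf j}$ times the average of $F_1F_2$ over the bins of those variables. Apply the positive operator $P_0$ in the remaining variables and integrate over the hidden path. ∎

**Consequences.** For every fixed $a\in(0,1]$,
$$\sum_{\mathbf j\ne\mathbf 0}\alpha_{\mathbf j}^a=\Big(1+\sum_{j\ge1}\big(C_1\beta_j^{d/d_*}\big)^a\Big)^k-1\to0,\tag{14}$$
because $k\tau^c\to0$ for every $c>0$. Since $\Delta_{\mathbf j}g=\Delta_{\mathbf j}f/f_0$ for $\mathbf j\ne\mathbf 0$, the series $g=\sum_{\mathbf j\ne\mathbf 0}\Delta_{\mathbf j}g$ converges absolutely in $L^\infty$, and $|g|\le\sum_{\mathbf j\neq\mathbf 0}\alpha_{\mathbf j}\le1/4$.

The *weight* of a list $(\mathbf j_1,\ldots,\mathbf j_m)$ of nonzero indices is $\alpha=\prod_i\alpha_{\mathbf j_i}$. By (14), the sum of $4^m\alpha^a$ over all nonempty lists is eventually at most $1$. Since $a$ is arbitrarily small, for $1/n\le\epsilon\le1$ we obtain
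$$\#\{\text{lists}:\alpha\ge\epsilon\}\preceq1,\qquad\sum_{\text{lists}:\,\alpha<\epsilon}4^m\alpha\preceq\epsilon.\tag{15}$$

Each factor $C_1\beta_j^{d/d_*}$ with $j\ge1$ is at most $n^{-c/\Lambda}$. A list with $\alpha\ge1/n$ therefore has $O(\Lambda)$ nonzero entries in total. Also, $\prod_t\beta_{j_t}^{d/d_*}\le K_{\mathbf j}^{-\sigma}$. Hence
$$\alpha\ge\epsilon\ge1/n\quad\Longrightarrow\quad m=O(\Lambda),\qquad\prod_iK_{\mathbf j_i}\preceq\epsilon^{-1/\sigma}.\tag{16}$$

## Appendix B: Proof of Lemma 2

**Step 1: coefficients as operator products.** For each $t$, a *label* $w_t$ consists of a cube used by $P_{j_t}$ and an element $\phi_{w_t}$ of a fixed orthonormal basis of the polynomials of degree at most $2q$ on $S$. When $j_t=0$, we use only $\phi_{w_t}=1$. There are at most $AB_t$ labels, where
$$A=C\tau^{-d}=n^{O(1/\Lambda)},\qquad B_t=\tau^{-d(j_t-1)_+}.$$
By (16), $\prod_tB_t=K_{\mathbf j}\le n^{O(1)}$.

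Let $\chi_{w_t}$ map $S$ onto the cube of $w_t$ by scaling and translation. The coefficients of $P_{\mathbf j}f$ in the local polynomial bases are
$$F(w)=\int_{S^k}f(\chi_{w_1}u_1,\ldots,\chi_{w_k}u_k)\prod_t\phi_{w_t}(u_t)\,du.$$
The linear map from coefficient arrays to the range of $\Delta_{\mathbf j}$ that sends $F$ to $\Delta_{\mathbf j}f$ has norm at most $C^k=n^{O(1)}$ for the supremum norms. It therefore suffices to approximate $F$ within an arbitrary fixed negative power of $n$.

On $\mathcal H=L^2(du\otimes\nu)$, let $Q_t=Q_t(w_{t-1},w_t)$ be the integral operator with kernel
$$p_t\big((\chi_{w_{t-1}}u,z),(\chi_{w_t}u',z')\big)\,\phi_{w_t}(u').$$
For $t=1$, the kernel does not depend on $(u,z)$. By (12),
$$F(w)=\langle1,Q_1\cdots Q_k1\rangle.$$
Each $Q_t$ has Hilbert–Schmidt norm at most $f_U$.

**Step 2: short segments.** Set $r=\lceil n^{\Lambda^{-1/3}}\rceil$ and $\ell=\lceil\Lambda^{1/2}\rceil$. The singular value decomposition gives $Q_t=U_tW_t+E_t$, where $W_t:\mathcal H\to\mathbb R^r$ and $U_t:\mathbb R^r\to\mathcal H$, with
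$$\|W_t\|\le1,\qquad\|U_t\|\le f_U,\qquad\|E_t\|\le f_U/\sqrt r.$$
For given $f$, these operators depend only on $(w_{t-1},w_t)$.

Let $W_0=\langle1,\cdot\rangle$, and let $U_{k+1}$ send a scalar to the corresponding constant function. Expanding the product gives
$$F=\sum_{0=t_0<t_1<\cdots<t_l=k+1}G_{t_0t_1}\cdots G_{t_{l-1}t_l},\qquad G_{ab}=W_aE_{a+1}\cdots E_{b-1}U_b.\tag{17}$$
Call $(a,b)$ a *segment*. The matrix $G_{ab}$ has at most $r$ rows and $r$ columns. It depends only on the labels at times in $I_{ab}=[a-1,b]\cap[1,k]$, and
$$\|G_{ab}\|\le f_U(f_U/\sqrt r)^{b-a-1}\le f_U.$$

Discard every term of (17) that has a segment with $b-a>\ell$. The total error is at most
$$2^kf_U^{k+1}(f_U/\sqrt r)^\ell\le n^{O(1)-\Lambda^{1/6}/2},$$
which is smaller than every fixed negative power of $n$. All remaining segments have $|I_{ab}|\le\ell+2$.

**Step 3: light segments.** Call a remaining segment *light* if $\prod_{t\in I_{ab}}B_t\le n^{\Lambda^{-1/6}}$, and *heavy* otherwise. This classification does not depend on $f$. Over all light segments and all values of their labels, the number of matrix entries is at most
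$$(k+2)^2r^2A^{\ell+2}n^{\Lambda^{-1/6}}=n^{o(1)}.$$

Round these entries to multiples of $n^{-M'}$, where $M'$ is a large constant. This changes the sum by at most
$$2^k(k+1)(f_U+1)^k\,r\,n^{-M'}=n^{O(1)-M'}.$$
The entries are bounded by $f_U$, so there are at most $\exp(n^{o(1)})$ possible rounded arrays. We associate one linear space with each array.

**Step 4: heavy segments.** In a term of (17), each time belongs to at most three of the intervals $I_{t_{i-1}t_i}$. If the term has $u$ heavy segments, then $n^{u\Lambda^{-1/6}}\le K_{\mathbf j}^3$. Hence $u=O(\Lambda^{1/6})$, and the number of possible sets of heavy segments is at most $(k+2)^{O(\Lambda^{1/6})}=n^{o(1)}$.

Fix a rounded array and one such set. The sum of the terms having exactly these heavy segments is multilinear in the $u$ heavy matrices. It thus has the form
$$\sum_\iota a_\iota(w)\psi_\iota(w).\tag{18}$$
Here $\iota$ selects one entry of each heavy matrix, $\psi_\iota$ is the product of the selected entries, and $a_\iota$ is determined by the rounded array and the chosen set.

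There are at most $r^{2u}$ values of $\iota$. Each $\psi_\iota$ depends only on the labels in the union of the heavy intervals, which take at most $A^{u(\ell+2)}K_{\mathbf j}$ joint values. Allowing the $\psi_\iota$ to be arbitrary functions of those labels turns (18) into a linear space of dimension at most
$$(r^2A^{\ell+2})^uK_{\mathbf j}\le n^{O(\Lambda^{-1/6})}K_{\mathbf j}.$$

Add these spaces over all possible sets of heavy segments. The result has dimension $\preceq K_{\mathbf j}$ and contains the approximation of $F$. It is determined by the rounded array, without reference to $\mathcal Z$ or $\nu$. The images of these spaces under the map in Step 1 form $\mathcal L_{\mathbf j}$. ∎

## Appendix C: Proof of Proposition 1

Put $\epsilon=n^{-\sigma/(2\sigma+1)}$, and note that
$$n^{-1}\le n^{-1/2}\epsilon=n^{-\frac{4\sigma+1}{4\sigma+2}}\le n^{-\gamma}.\tag{19}$$
Throughout, $M$ is a sufficiently large constant.

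### A. The Pilot

A ball of radius $n^{O(1)}$ in a normed space $V$ can be covered by $\exp(O(\dim V\ln n))$ balls of radius $n^{-M}$. By Lemma 2, for each $\mathbf j$ with $\alpha_{\mathbf j}\ge\epsilon$, we can therefore partition $\mathcal F_k$ into $\exp(n^{o(1)}K_{\mathbf j})$ classes, within each of which $\Delta_{\mathbf j}f$ varies by at most $4n^{-M}$.

Using only $\mathbf j=\mathbf 0$ gives a set $\mathcal N_0\subset\{f_0:f\in\mathcal F_k\}$ with $\ln|\mathcal N_0|\preceq1$ that approximates every $f_0$ within $4n^{-M}$.

Next, take the common refinement of all the partitions, and let $\mathcal N$ contain one representative of each class. By (15) and (16), $\ln|\mathcal N|\preceq\epsilon^{-1/\sigma}=n\epsilon^2$. If $f'$ represents the class of $f$, then Lemma 1 and (15) give
$$|f-f'|\preceq n^{-M}+\epsilon(f_0+f_0').$$
Since $f'\ge\frac34f_0'\ge n^{-O(1)}$ and $|f_0-f_0'|\le4n^{-M}$, it follows that
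$$|f/f'-1|\preceq\epsilon,\qquad|f_0/f_0'-1|\le1/n.\tag{20}$$

We use a standard likelihood argument (cf. [20]). Under $f$,
$$\mathbb E\sqrt{u/f}=1-H^2(f,u)/2,\qquad\mathbb E(f/f')\le1+\|f/f'-1\|_\infty^2.$$
By Markov's inequality, with probability at least $1-2e^{-x}$, both of the following hold for the first $n$ samples.

- Every $u\in\mathcal N$ has log-likelihood ratio against $f$ at most $-nH^2(f,u)+2\ln|\mathcal N|+2x$.
- The density $f'$ has log-likelihood ratio against $f$ at least $-n\|f/f'-1\|_\infty^2-x$.

Taking $x=\ln^2n$, the maximum likelihood estimate $\hat f$ over $\mathcal N$ satisfies $H(f,\hat f)\preceq\epsilon$. The same argument, applied to the bins of the samples and to $\mathcal N_0$, gives $\hat u$ with $H(f_0,\hat u)\preceq n^{-1/2}$.

Choose deterministic $\rho\preceq\epsilon$ and $\rho_0\preceq n^{-1/2}$ such that, on these events,
$$H(f,\hat f),\,H(f,f')\le\rho/3,\qquad H(f_0,\hat u),\,H(f_0,f_0')\le\rho_0/3.$$
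Let $\tilde f$ be the first member of $\mathcal N$ with $H(\tilde f,\hat f)\le2\rho/3$ and $H(\tilde f_0,\hat u)\le2\rho_0/3$, or a fixed member if there is none. On the above events $f'$ qualifies. Thus, with probability at least $1-4e^{-\ln^2n}$,
$$H(f,\tilde f)\le\rho,\qquad H(f_0,\tilde f_0)\le\rho_0.\tag{21}$$

From now on, we condition on a pilot satisfying (21). The function $f^\circ=\tilde f_0(1+g)$ is a density, because $g$ has mean zero on each product of bins. Moreover,
$$H(f,f^\circ)=H(f_0,\tilde f_0)\le\rho_0,\qquad\|\delta\|_{L^2(\mu)}\le3H(f^\circ,\tilde f)\preceq\epsilon.\tag{22}$$

### B. Truncation of the Divergence

Using $\int f_0\delta=0$, we have
$$D(f\|\tilde f)=D(f_0\|\tilde f_0)+\int f_0\Phi,\qquad\Phi=(1+g)\ln\frac{1+g}{1+\tilde g}-\delta=\sum_{m\ge2}c_m\delta^m.$$
The series converges uniformly because $|g|,|\tilde g|\le1/4$. Also, $|c_m|\le2^m$ and $|\Phi|\le C|\delta|$.

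For $b\ge1$ and $0<x\le e^b$, we have the elementary inequalities
$$x\ln x-x+1\le Cb(\sqrt x-1)^2,\qquad x\ln^2x\le Cb^2(\sqrt x-1)^2.\tag{23}$$
The first, with $b=O(\ln n)$, gives $D(f_0\|\tilde f_0)\preceq1/n$.

Next,
$$|f_0-\tilde f_0|\le\big(f_0^{1/2}-\tilde f_0^{1/2}\big)^2+2\tilde f_0^{1/2}\big|f_0^{1/2}-\tilde f_0^{1/2}\big|.$$
The Cauchy–Schwarz inequality, (19) and (22) then give
$$\Big|\int(f_0-\tilde f_0)\Phi\Big|\le C\big(\rho_0^2+\rho_0\|\delta\|_{L^2(\mu)}\big)\preceq n^{-\gamma}.$$

Finally, $\int\Phi\,d\mu$ is the sum of (5) over all lists of nonzero indices with $m\ge2$. Since $|\delta_{\mathbf j}|\le2\alpha_{\mathbf j}$, a list of weight $\alpha$ has $|\Theta|\le4^m\alpha$. Let $\mathcal J$ consist of the lists with $m\ge2$ and $\alpha\ge n^{-\gamma}$. By (15),
$$|\mathcal J|\preceq1,\qquad\Big|D(f\|\tilde f)-\sum_{\mathcal J}\Theta\Big|\preceq n^{-\gamma}.\tag{24}$$

It remains to estimate each term. Fix a list in $\mathcal J$ and put $K_*=n^{2(1-\gamma)}$. Since $\gamma/\sigma=4(1-\gamma)$, (16) gives
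$$m=O(\Lambda),\qquad\prod_{i=1}^mK_{\mathbf j_i}\preceq K_*^2.\tag{25}$$

### C. Candidates and Bias

For each $i$, consider the spaces
$$\{v/u:v\in V\}+\mathbb R\,\Delta_{\mathbf j_i}\tilde g,\qquad V\in\mathcal L_{\mathbf j_i},\quad u\in\mathcal N_0.$$
They lie in the range of $\Delta_{\mathbf j_i}$ and have dimension $\preceq K_{\mathbf j_i}$. Let $\mathcal C$ consist of all choices of one such space for each $i$. Then $\ln|\mathcal C|\preceq1$. Set
$$R=\left\lceil8\ln|\mathcal C|+8\ln^2n+64n\rho_0^2\right\rceil\preceq1,$$
so that $n/n'\preceq1$.

Recall that $\delta_{\mathbf j}=\Delta_{\mathbf j}f/f_0-\Delta_{\mathbf j}\tilde g$. By Lemma 2 and the choice of $\mathcal N_0$, there is a candidate $\theta^*$ such that each $\delta_{\mathbf j_i}$ is within $\zeta=5f_L^{-k}n^{-M}$ of $V_i^{\theta^*}$ in supremum norm.

Fix any $\theta'$, and let $V_i=V_i^{\theta^*}+V_i^{\theta'}$. We first analyze (6) for samples drawn from $f^\circ$. The $\hat\delta_i$ are then independent, with means $\Pi_i\delta=\Pi_i\delta_{\mathbf j_i}$.

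For any $\psi$, we have $|\Pi_i\psi|\le\sqrt{\kappa_i}\,\|\psi\|_{L^2(\mu)}$. On $\Omega$, $\kappa_i\le n^{\gamma+o(1)}K_*^2\le n^5$. Thus, for $M$ large,
$$|\Pi_i\delta-\delta_{\mathbf j_i}|\le(1+\sqrt{\kappa_i})\zeta\le1/n\quad\text{on }\Omega.$$
In particular, $|\Pi_i\delta|\le1$ on $\Omega$. Since $\int\kappa_i\,d\mu=\dim V_i$, Markov's inequality gives $\mu(\Omega^c)\le mn^{-\gamma}$. The bias of (6) is therefore at most
$$2^mm(n^{-1}+n^{-\gamma})\preceq n^{-\gamma}.\tag{26}$$

### D. Variance

Let $\xi_i=\hat\delta_i-\Pi_i\delta$. The centered version of (6) is the sum, over nonempty $I\subset\{1,\ldots,m\}$, of the uncorrelated variables
$$\Xi_I=\int\psi_I\prod_{i\in I}\xi_i\,d\mu,\qquad\psi_I=\mathbf 1_\Omega\,c_m\prod_{i\notin I}\Pi_i\delta.$$

Let $(e_{ia})_a$ be an orthonormal basis of $V_i$. Since $1+g\le2$, the covariance matrix of the coefficients of $\xi_i$ has norm at most $2/n'$. Put $b=|I|$, and let $i_0$ maximize $K_{\mathbf j_i}$ over $I$. Independence, followed by Bessel's inequality in the index $a_{i_0}$, gives
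$$\mathbb E\Xi_I^2\le\Big(\frac2{n'}\Big)^b\sum_{(a_i)}\Big(\int\psi_I\prod_{i\in I}e_{ia_i}\,d\mu\Big)^2\le\Big(\frac2{n'}\Big)^b\int\psi_I^2\prod_{i\in I\setminus\{i_0\}}\kappa_i\,d\mu.\tag{27}$$

If $b=1$, then $\psi_I$ contains at least one factor $\Pi_i\delta$, because $m\ge2$. By (19) and (22),
$$\mathbb E\Xi_I^2\le\frac{2\cdot4^m}{n'}\|\delta\|_{L^2(\mu)}^2\preceq n^{-2\gamma}.$$

Suppose $b\ge2$. Let $\eta=n^{o(1)}$ be a common upper bound for $2n/n'$, the ratios $\dim V_i/K_{\mathbf j_i}$, and $K_*^{-2}\prod_iK_{\mathbf j_i}$. By the choice of $i_0$,
$$\prod_{i\in I\setminus\{i_0\}}K_{\mathbf j_i}\le(\eta K_*^2)^{(b-1)/b}.$$
In (27), bound $b-2$ of the factors $\kappa_i$ by $n^\gamma\dim V_i$ and integrate the last one. This gives
$$\mathbb E\Xi_I^2\le4^m\eta^{2b}n^{-b+\gamma(b-2)}K_*^{2(b-1)/b}=4^m\eta^{2b}n^{-2\gamma}K_*^{-(b-2)^2/(2b)}.$$
For integers $b\ge2$, we have $(b-2)^2/(2b)\ge(b-2)/6$. Since $K_*$ is a fixed positive power of $n$,
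$$\mathbb E\Xi_I^2\le4^m\eta^4n^{-2\gamma}\big(\eta^2K_*^{-1/6}\big)^{b-2}\preceq n^{-2\gamma},$$
uniformly in $b$.

There are fewer than $2^m\preceq1$ sets $I$. By (26) and Chebyshev's inequality, there is a deterministic $\varepsilon_n\preceq n^{-\gamma}$ such that, under $f^\circ$, (6) is within $\varepsilon_n$ of $\Theta$ with probability at least $7/8$.

### E. Completion

By (22), the laws of one group under $f$ and under $f^\circ$ differ in total variation by at most $(mn'\rho_0^2)^{1/2}\le1/8$. Under the true density $f$, each group is therefore accurate with probability at least $3/4$. By Hoeffding's inequality, the median fails with probability at most $e^{-R/8}$.

A union bound shows that, with probability at least $1-e^{-\ln^2n}$,
$$|\hat\Theta(\theta^*,\theta')-\Theta|\le\varepsilon_n\quad\text{for all }\theta'\in\mathcal C.$$
The array is symmetric, so on this event
$$\Theta-\varepsilon_n\le\min_\theta\hat\Theta(\theta,\theta^*)\le\hat\Theta\le\max_{\theta'}\hat\Theta(\theta^*,\theta')\le\Theta+\varepsilon_n.$$
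Summing over $\mathcal J$ and using (24) proves the proposition. The total failure probability is at most $(4+|\mathcal J|)e^{-\ln^2n}\le n^{-3}$. ∎

## Appendix D: Proofs of Theorem 1 and Corollary 1

**Mixing.** Let $\varrho=1-f_L/f_U$. Since $p\ge f_L$, the law of $X_t$ given $X_0$ is within $\varrho^t$ of $\pi$ in total variation. Thus the uniform mixing coefficients satisfy $\varphi(t)\le\varrho^t$. Choose $C_0$ so that $\varrho^k\le N^{-4}$.

We use the inequality
$$|\operatorname{Cov}(U,V)|\le2\varphi(t)^{1/2}\|U\|_2\|V\|_2,\tag{28}$$
valid when $U$ depends on times up to $0$ and $V$ on times from $t$ on [21, Section 20, Lemma 1].

**Forgetting.** Let $\lambda_{t,l}=-\ln f(Y_t|Y_{t-l+1}^{t-1})$, where $f(\cdot|\cdot)$ is the true conditional density. We recall a standard argument (cf. [22]).

Given $Y_a^{-1}$, the variables $Z_a,\ldots,Z_{-1}$ form a Markov chain. Its transition density at time $t$ is proportional to $p((y_{t-1},z),(y_t,z'))b_t(z')$, where $b_t(z')$ is the density of $y_{t+1}^{-1}$ given $X_t=(y_t,z')$. This kernel does not depend on $a$. It dominates $f_L/f_U$ times the probability measure proportional to $b_t\nu$.

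Hence two starting times $a\le-l+1$ give conditional laws of $Z_{-1}$ within $C\varrho^l$ in total variation. Predictive densities lie in $[f_L,f_U]$, so $\lambda_t=\lim_l\lambda_{t,l}$ exists and
$$|\lambda_{t,l}-\lambda_t|\le C\varrho^l.\tag{29}$$
Since $Nh_N^*=\sum_{t=1}^N\lambda_{t,t}$, it follows that
$$\Big|Nh_N^*-\sum_{t=1}^N\lambda_t\Big|\le C,\qquad\bar h=\mathbb E\lambda_0.\tag{30}$$
Using (28), and (29) with $l=\lceil t/2\rceil$, gives $|\operatorname{Cov}(\lambda_0,\lambda_t)|\le C\varrho^{t/4}$. For any real coefficients $a_t$, we therefore have
$$\mathbb E\Big[\Big(\sum_ta_t(\lambda_t-\bar h)\Big)^2\Big]\le C\sum_ta_t^2.\tag{31}$$

**Error of the estimator.** Let $\bar\lambda=|\mathcal I|^{-1}\sum_{t\in\mathcal I}\lambda_{t,k}$. It lies in the clipping interval, so clipping can only decrease $|\hat h-\bar\lambda|$.

The joint law of the $2n$ blocks and the final part of the trajectory is within $2n\varrho^k\le N^{-3}$ of the product of their marginal laws. At an additive cost $O(N^{-3})$ in $\mathbb E[(\hat h-\bar\lambda)^2]$, we may treat them as independent. Apply Proposition 1 for lengths $k$ and $k-1$. Its failure events contribute $O(n^{-3})$.

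Condition on blocks for which both applications succeed, and put
$$r_t=\ln\frac{f^{(k)}}{\tilde f^{(k)}}(Y_{t-k+1}^t)-\ln\frac{f^{(k-1)}}{\tilde f^{(k-1)}}(Y_{t-k+1}^{t-1}).$$
Before clipping,
$$\hat h-\bar\lambda=\frac1{|\mathcal I|}\sum_{t\in\mathcal I}r_t-\hat D_k+\hat D_{k-1}.$$
The mean of $r_t$ is the difference of the two divergences. The right side therefore has mean of absolute value $\preceq n^{-\gamma}$.

The second inequality in (23) gives $\mathbb Er_t^2\preceq\epsilon^2$. By (28) and (19), the variance of the average is at most $Ck\,\mathbb Er_t^2/N\preceq n^{-2\gamma}$. Hence
$$\mathbb E[(\hat h-\bar\lambda)^2]\le N^{-2\gamma+o(1)}.$$

By (29)–(31),
$$\mathbb E[(\bar\lambda-h_N^*)^2]\le C\Big(\frac1{|\mathcal I|}-\frac1N\Big)+\frac C{N^2}\le\frac C{N\ln N}.$$
This proves (9). Equations (30) and (31) also give $\mathbb E[(h_N^*-\bar h)^2]\le C/N$. Since $\gamma>1/2$ exactly when $s>d_*/4$, (10) follows.

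**Asymptotic normality.** We use the following central limit theorem [21, Theorem 21.1]. A square integrable function $\lambda_0$ of a stationary sequence has asymptotically normal partial sums if $\sum_t\varphi(t)^{1/2}<\infty$, $\sum_l\|\lambda_0-\mathbb E(\lambda_0|X_{-l}^l)\|_2<\infty$, and $v=\sum_{t\in\mathbb Z}\operatorname{Cov}(\lambda_0,\lambda_t)>0$. The limiting variance is $v$.

Both summability conditions hold here, by geometric mixing and (29). If $v=0$, the centered sums divided by $\sqrt N$ tend to zero in $L^2$. By (30), $v=\lim_NN\operatorname{Var}(h_N^*)$. For $s>d_*/4$, (9) and (30) transfer the limit to $\hat h$. ∎

**Proof of Corollary 1.** The quantity $\bar T$ is the entropy rate of $Y''$ minus $\lim_kh(Y_k''|Y_1^{k-1})$. Theorem 1 applies to the first term after moving $Y'$ into the hidden state, which only lowers $d$.

For the second term, replace $Y'$ at the last time of each block of length $k$, including the sliding blocks in (3), by an independent uniform vector. The new block density belongs to $\mathcal F_k$, since its last transition density is $p$ integrated over the replaced coordinates. Its entropy is $h(Y_1^{k-1},Y_k'')$.

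The auxiliary vectors do not affect the mixing bound. Also, (29) holds for $\lambda_{t,l}=-\ln f(Y_t''|Y_{t-l+1}^{t-1})$ by the same argument. The preceding proof gives $\mathbb E[(\hat h-\bar\lambda)^2]\le N^{-2\gamma+o(1)}$ for these variables, and (31) gives $\mathbb E[(\bar\lambda-\mathbb E\lambda_0)^2]\le C/N$. Here $\mathbb E\lambda_0$ is the required limit. ∎

## Appendix E: Proof of Theorem 2

We use Le Cam's bound. If two mixtures of models are within $1/2$ in total variation, and their entropy rates are separated by $a$, then the minimax mean square error is at least $ca^2$. All models below have no hidden variable.

For the term $N^{-1}$, take i.i.d. samples with density $1+t(y^{(1)}-1/2)$, where $y^{(1)}$ is the first coordinate. Compare a small fixed $t_0>0$ with $t_0+cN^{-1/2}$. The divergence between the two samples is $O(c^2)$, and the entropy has nonzero derivative at $t_0$. This gives the first term.

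For the second term, let $d_*=2d$ first. Fix a nonzero smooth function $\phi$ with compact support in $(0,1)^d$, with $|\phi|\le1$ and $\int\phi=0$. Let $J$ be the smallest even integer with $J\ge N^{2/(4s+d_*)}$. Let $\phi_a$ be the copy of $\phi$, with the same amplitude, on the grid cube $a$ of side $1/J$. For signs $\omega_{ab}$, put
$$p_\omega=1+\psi_\omega,\qquad\psi_\omega(y,y')=c_0J^{-s}\sum_{a,b}\omega_{ab}\phi_a(y)\phi_b(y').$$
Here $a$ ranges over cubes in the half $y^{(1)}<1/2$, and $b$ over cubes in the other half.

For small $c_0\le1$, Assumption 1 holds and the stationary law is uniform. The entropy rate is
$$-\iint(1+\psi_\omega)\ln(1+\psi_\omega)\le-cJ^{-2s},$$
whereas $p=1$ has entropy rate zero.

Let $L_\omega=\prod_{t=1}^{N-1}p_\omega(y_t,y_{t+1})$. The function $p_\omega p_{\omega'}-1$ vanishes unless its first argument is in the first half and its second argument is in the second half. Two such factors at adjacent transitions therefore have product zero. Consequently,
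$$\int L_\omega L_{\omega'}=\sum_in_i\varsigma^i,\qquad\varsigma=\iint\psi_\omega\psi_{\omega'},$$
where $n_i\le\binom Ni$ counts the sets of $i$ pairwise nonadjacent transitions.

For independent uniform signs $\omega,\omega'$, the variable $\varsigma$ is a sum of at most $J^{d_*}$ independent symmetric variables bounded by $J^{-2s-d_*}$. All its moments are nonnegative. The $\chi^2$ divergence of the mixture from the uniform law thus satisfies
$$1+\chi^2\le\mathbb Ee^{N\varsigma}\le\exp\big(N^2J^{-4s-d_*}/2\big)\le e^{1/2}.$$
The total variation distance is below $1/2$, so the risk is at least $cJ^{-4s}\asymp N^{-8s/(4s+d_*)}$.

For $d_*=d$, use i.i.d. samples with density $1+\psi_\omega$, where $\psi_\omega=c_0J^{-s}\sum_b\omega_b\phi_b$. Then $\int L_\omega L_{\omega'}=(1+\varsigma)^N$ with $\varsigma=\int\psi_\omega\psi_{\omega'}$, and the same bounds apply. ∎
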